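# A Sharp Threshold for Root-T Inference on Entropy-Based Spatial Association: Under Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

Yuan (2018) measured the association between two locations by the ratio of mutual information to marginal entropy, and stated a central limit theorem for it under m-dependence. We determine, apart from a boundary case, when such a theorem is possible under strong mixing of order $k^{-b}$. For a bivariate density with Hölder smoothness $s$ and tail index $p$, put $\gamma=(1+2/s)(1+2/p)+1/b$. If $\gamma<2$, a single estimator that uses none of $s,p,b$ is root-$T$ normal and can be studentized. If $\gamma>2$, every estimator fails to be root-$T$ consistent at some fixed process, and the minimax rate is $T^{-1/\gamma}$ up to logarithms. Densities may vanish and have unbounded support. The underlying results on Shannon entropy hold in every dimension.

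Keywords: spatial association; asymmetrical dependence; entropy; strong mixing; minimax rate

## 1. Introduction

### *1.1 Statement of Problems*

Let $X_{it}$ be a real observation at location $i$ and time $t=1,\dots,T$. Write $H(f)=-\int f\log f$. Let $H_i$ and $H_{ij}$ be the entropies of the marginal density $f_i$ and the joint density $f_{ij}$. Yuan (2018) describes the importance of $j$ to $i$ by

$$r_{ij}=\frac{H_i+H_j-H_{ij}}{H_i}.\tag{1-1}$$

His main result, Theorem 3, states that a kernel estimator of $r_{ij}$ is root-$T$ normal for stationary m-dependent data. His conclusion points to weaker temporal assumptions as the next step.

That theorem has no explicit tail condition, and section 2.5 shows that its assumptions allow no root-$T$ consistent estimator, even for independent data. The difficulty comes from regions of low density. They are seldom visited, and under dependence their visits may come in long runs that carry little information.

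This paper therefore has two purposes: (a) to give valid normal inference for $r_{ij}$ under polynomial strong mixing; (b) to show that the required balance between smoothness, tails and memory cannot be improved.

### *1.2 Previous work review*

For independent data, Berrett, Samworth & Yuan (2019) (hereafter BSY) proved efficiency and asymptotic normality of a weighted nearest neighbour entropy estimator in $\mathbf R^d$. They require more than $d$ moments and smoothness above $d/2$, measured relative to the size of the density. Han, Jiao, Weissman & Wu (2020) found the minimax rate $(T\log T)^{-s/(s+d)}+T^{-1/2}$ over compactly supported Lipschitz balls with $s\le2$, and also treated light tails. Ghosh et al. (2026) obtained normal limits for the maximized log-likelihood as an entropy estimator in Gaussian mixtures.

For dependent data, Källberg, Leonenko & Seleznjev (2014) studied quadratic Rényi entropy under m-dependence. The closest work on Shannon entropy is Young & Dunson (2019). Under a ψ-type mixing condition, they bound the bias of a nearest neighbour estimator by $T^{-\theta}\log T$ with $\theta<1/2$, which does not give a limit law. Deb & Mukherjee (2024) study a trade-off between complexity and dependence for empirical processes under β- and ρ-mixing. We know of no published threshold for Shannon entropy that combines smoothness, tails and mixing.

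Several ingredients below are borrowed. Estimating entropy by a held-out log-likelihood is due to Györfi & van der Meulen (1987). Likelihood fits of polynomials on dyadic partitions appear in Willett & Nowak (2007). The lower bound uses moment matching, as in Wu & Yang (2016) and Han et al. (2020), and chains with long holding times, as in Doukhan, Massart & Rio (1994).

The main technical steps are lemmas 2 and 3. Strong mixing gives no total variation coupling with independent data. Lemma 2 supplies a dimension-free substitute for sums of convex functions of linear statistics, and lemma 3 reduces the likelihood to such statistics.

## 2. Estimation

We first treat a sequence $X_t\in\mathbf R^d$, and then take $d=1,2$ in (1-1). For σ-fields put $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$, the supremum being over $A\in\mathcal A$, $B\in\mathcal B$. Let $\alpha(k)$ be this coefficient for $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge k)$. A dyadic cube is a set $2^l(z+[0,1)^d)$ with $l\in\mathbf Z$, $z\in\mathbf Z^d$. Fix $b>0$, $\kappa\ge0$ and $L\ge1$.

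**Assumptions**

**AS.1** The sequence is strictly stationary and $\alpha(k)\le Lk^{-b}$ for $k\ge1$.

**AS.2** $X_0$ has a density $f$. For each $\varepsilon\in(0,1/2]$ there is a function $0\le g\le\varepsilon^{-L}$ such that:

1. $\int(\sqrt f-\sqrt g)^2\le\varepsilon$;
2. $g$ is a polynomial of degree at most $L$ on each of at most $L\varepsilon^{-\kappa}\log^L(e/\varepsilon)$ disjoint dyadic cubes, and is zero elsewhere;
3. these cubes have sides at least $\varepsilon^L$ and lie in $[-\varepsilon^{-L},\varepsilon^{-L}]^d$.

**AS.3** When $r_{ij}$ is considered, $|H_i|\ge1/L$.

Nothing is assumed about joint densities at different times.

The main example for AS.2 is the class $\mathcal H(s,p,L)$. Its members have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $L$, the highest being $(s-\lceil s\rceil+1)$-Hölder with constant $L$. They also satisfy $P(|X_0|_\infty>R)\le LR^{-p}$. Section 3.1 verifies AS.2 for this class, with a larger $L$ and

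$$\kappa=(1+d/s)(1+d/p)-1.\tag{2-1}$$

Throughout,

$$\gamma=1+\kappa+1/b.$$

Positive constants $c,C$ depend only on the fixed parameters, and $T$ exceeds such a constant. The symbol $\Lambda$ stands for $(\log T)^C$. All three may change from line to line.

### *2.1 Construction of Estimators*

Let $J=\lceil\log^2T\rceil$, $\Omega=[-2^J,2^J)^d$ and $M=2^{(d+1)J}$. A *cell* is a dyadic cube in $\Omega$ with side at least $2^{-J}$. Let $\mathcal G_N$ consist of the functions $g:\Omega\to[1/M,M]$ that are piecewise polynomial, of degree at most $J$, on some partition of $\Omega$ into at most $N$ cells.

For a set of times $I$, write $P_I\phi=|I|^{-1}\sum_{t\in I}\phi(X_t)$ and $P\phi=E\phi(X_0)$. Define

$$\ell_I(g)=P_I(1_\Omega\log g)+1-\int_\Omega g.$$

Split $\{1,\dots,T\}$ into consecutive intervals $I_1,\dots,I_4$ whose lengths differ by at most one. Let $k'$ be the index with $|k-k'|=2$. Let $\hat g_{k,N}$ be a measurable maximizer of $\ell_{I_k}$ over $\mathcal G_N$, which is a finite union of compact finite-dimensional sets. With $\mathcal N$ the set of powers of two in $[2^d,T]$, put

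$$\hat H=-\sum_{k=1}^4\frac{|I_k|}{T}\max_{N\in\mathcal N}\Big\{\ell_{I_k}(\hat g_{k',N})-\frac NT\Big\},\qquad \hat r_{ij}=\frac{\hat H_i+\hat H_j-\hat H_{ij}}{\hat H_i}.\tag{2-2}$$

Set $\hat r_{ij}=0$ if $\hat H_i=0$. These estimators do not depend on $\kappa$, $b$ or $L$.

For $b\le1$ only, we use the non-adaptive estimator $\tilde H=-\max_{g\in\mathcal G_N}\ell_{\{1,\dots,T\}}(g)$ with $N=\lceil T^{\kappa/\gamma}(\log T)^{L+3}\rceil$.

### *2.2 Consistency*

All proofs are in the supplementary materials.

**Lemma 1**. *Assume AS.2.*

*(a) For $x\ge1$, $P(|X_0|_\infty>x)+P(f(X_0)\notin[1/x,x])\le Cx^{-c}$. In particular, each moment of $|\log f(X_0)|$ is bounded by a constant.*

*(b) If $d=2$, both marginal densities satisfy AS.2 with the same $\kappa$ and a larger $L$.*

**Lemma 2**. *Let $Y_1,\dots,Y_m$ be random vectors in $\mathbf R^n$ with $\|Y_t\|_1\le A$. Suppose that $\alpha(\sigma(Y_1,\dots,Y_k),\sigma(Y_{k+1},\dots,Y_m))\le\alpha$ for all $k$. Let the $Y_t^*$ be independent, with $Y_t^*$ distributed as $Y_t$. For $a\in\mathbf R^n$ put $F_a(y)=\sum_l(y_l-a_l)_+$. Then, whatever $n$ is,*

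$$\Big|EF_a\Big(\sum_tY_t\Big)-EF_a\Big(\sum_tY_t^*\Big)\Big|\le4\alpha Am\lceil\log_2m\rceil.$$

For the next two lemmas, let $\bar f$ be $f$ clipped to $[1/M,M]$ on $\Omega$, and zero outside $\Omega$. Put

$$\Delta(g)=\int_\Omega\frac{(g-\bar f)^2}{\bar f+|g-\bar f|},\qquad D=1+\binom{J+d}{d},\qquad c_T=\frac1{16D^2}.$$

**Lemma 3**. *Under AS.2 there is a finite non-random family $\Psi$ of functions, with $\log|\Psi|\le\Lambda$ and $\sup_x\sum_{\psi\in\Psi}|\psi(x)|\le\Lambda$, having the following property. For $N\le T$ and $g\in\mathcal G_N$, there are $S\subset\Psi$ and functions $\phi^\pm=\sum_{\psi\in S}\theta^\pm_\psi\psi$ such that $|S|\le\Lambda N$, $|\theta_\psi^\pm|\le\Lambda$, $\phi^-\le1_\Omega\log(g/\bar f)\le\phi^+$, and*

$$P(\phi^+)^2+\sum_{\psi\in S}P\psi^2\le\Lambda(\Delta(g)+1/T),\tag{2-3}$$

$$P\phi^+-\int_\Omega(g-\bar f)\le-c_T\Delta(g)+\Lambda/T,\tag{2-4}$$

$$P\phi^--\int_\Omega(g-\bar f)\ge-\Lambda(\Delta(g)+1/T).\tag{2-5}$$

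**Lemma 4**. *Assume AS.1 and AS.2. Let $I$ be an interval with $T/5\le|I|\le T$, and let $q\le T/5$ be a positive integer. There is a random variable $Z_I\ge0$ with $EZ_I\le\Lambda(\alpha(q)+1/T)$ such that, simultaneously for all $N\le T$ and $g\in\mathcal G_N$,*

$$-\Lambda\Big(\Delta(g)+\frac{Nq}T+Z_I\Big)\le\ell_I(g)-\ell_I(\bar f)\le-\frac{c_T}2\Delta(g)+\Lambda\Big(\frac{Nq}T+Z_I\Big).$$

**Theorem 1**. *Assume AS.1 and AS.2.*

*(a) If $b>1$, then $\hat H=-T^{-1}\sum_{t=1}^T\log f(X_t)+R_T$, where*

$$P\big(|R_T|>x\Lambda T^{-1/\gamma}\big)\le x^{-1}+\Lambda T^{1/\gamma-1}\quad\text{for all }x\ge1.\tag{2-6}$$

*(b) If $b\le1$, then $E|\tilde H-H(f)|\le\Lambda T^{-1/\gamma}$.*

**Theorem 2**. *Uniformly over pairs $(X_{it},X_{jt})$ satisfying AS.1–AS.3 with a given $b>1$,*

$$\hat r_{ij}-r_{ij}=O_p\big(T^{-1/2}+\Lambda T^{-1/\gamma}\big).\tag{2-7}$$

*For $b\le1$ the same holds with $\tilde H$ in place of $\hat H$, using the larger $L$ of lemma 1(b).*

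### *2.3 Approximate Normality*

Put $\eta_{i,t}=-\log f_i(X_{it})-H_i$, $\eta_{ij,t}=-\log f_{ij}(X_{it},X_{jt})-H_{ij}$ and

$$\zeta_{ij,t}=\frac{(1-r_{ij})\eta_{i,t}+\eta_{j,t}-\eta_{ij,t}}{H_i}.$$

Fix finitely many ordered pairs $(i,j)$, and collect their coordinates in vectors $\mathbf r$, $\hat{\mathbf r}$ and $\boldsymbol\zeta_t$.

**Theorem 3**. *Suppose that the vector of all locations involved satisfies AS.1, and that each pair satisfies AS.2 and AS.3. If*

$$\kappa+1/b<1,\tag{2-8}$$

*then*

$$\sqrt T(\hat{\mathbf r}-\mathbf r)=\frac1{\sqrt T}\sum_{t=1}^T\boldsymbol\zeta_t+o_p(1)\xrightarrow{d}N(0,\Sigma),\qquad\Sigma=\sum_{k\in\mathbf Z}E\boldsymbol\zeta_0\boldsymbol\zeta_k^{\mathrm T}.\tag{2-9}$$

*The series converges absolutely. In any dimension, AS.1, AS.2 and (2-8) likewise imply that $\sqrt T(\hat H-H(f))$ has a centred normal limit with variance $\sum_k\mathrm{Cov}(\log f(X_0),\log f(X_k))$.*

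The normalization uses all $T$ observations, whereas Yuan's uses $[T/2]$. The serial covariances in $\Sigma$ are absent from his formula and cannot in general be dropped.

### *2.4 Significance Test of $r_{ij}$*

Let $\vartheta=w^{\mathrm T}\mathbf r$ and $\hat\vartheta=w^{\mathrm T}\hat{\mathbf r}$ for a fixed vector $w$. The choice $\vartheta=r_{ij}$ measures importance, and $\vartheta=r_{ij}-r_{ji}$ measures asymmetry.

We use the subseries method of Carlstein (1986). Take $G=\lceil\log T\rceil$ consecutive batches of length $m=\lfloor T/G\rfloor$. Compute the estimator $\hat\vartheta_k$ from batch $k$ alone, and put $\hat\sigma^2=(m/G)\sum_k(\hat\vartheta_k-\hat\vartheta)^2$.

**Corollary 1**. *Under the conditions of theorem 3, if $\sigma^2=w^{\mathrm T}\Sigma w>0$, then $\hat\sigma^2\xrightarrow{p}\sigma^2$ and $\sqrt T(\hat\vartheta-\vartheta)/\hat\sigma\xrightarrow{d}N(0,1)$.*

### *2.5 Tails versus Memory*

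The next theorem shows that the constant 1 in (2-8) cannot be increased. Here $b=\infty$ means independent observations.

**Theorem 4**. *Fix $d\ge1$, $s,p>0$ and $b\in(0,\infty]$, and define $\kappa$ by (2-1). There are $L,c>0$ with the following property. Let $\check H_T$ be any sequence of estimators and $\mathcal T$ any infinite set of sample sizes. Then some fixed process satisfying AS.1, with a positive $C^\infty$ density $f\in\mathcal H(s,p,L)$, has*

$$\limsup_{T\in\mathcal T}P\big(|\check H_T-H(f)|\ge cT^{-1/\gamma}(\log T)^{-4}\big)\ge\frac13.\tag{2-10}$$

*For $d=2$ the same holds for estimators of $r_{12}$, with a process that also satisfies AS.3.*

Since $\mathcal T$ is arbitrary, this gives a minimax lower bound at all large sample sizes. For $\gamma>2$ it matches (2-7) up to logarithms.

Two consequences deserve attention. First, if $2/p+1/b\ge1$, no finite smoothness $s$ restores the root-$T$ rate for $r_{12}$.

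Second, take $d=2$, $s=4$, $p=2$ and $b=\infty$, so that $\gamma=3$. The processes in the proof are then independent over time. Their joint and marginal densities are positive, have three bounded derivatives and have positive entropies. Their log-densities have all moments. They therefore satisfy Yuan's assumptions on the data, so an additional condition such as AS.2 is unavoidable.

## 3. Examples

It suffices to verify AS.2 for small $\varepsilon$ and with error $C\varepsilon$, since $L$ may be enlarged.

### *3.1 Example 1*

Let $f\in\mathcal H(s,p,L)$. Choose powers of two $R\asymp\varepsilon^{-1/p}$ and $h\asymp(\varepsilon R^{-d})^{1/s}$. Tile $[-R,R)^d$ by cubes of side $h$. On each cube let $g$ be a Taylor polynomial of $f$ plus $Ch^s$, so that $0\le g-f\le2Ch^s$. Then

$$\int(\sqrt f-\sqrt g)^2\le\int|f-g|\le C(R^dh^s+R^{-p})\le C\varepsilon.$$

There are $(2R/h)^d\asymp\varepsilon^{-\kappa}$ cubes, which proves (2-1). For a pair of locations, theorem 3 thus applies in the following cases.

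| Joint density | Condition |
|---|---|
| $\mathcal H(s,p,L)$ | $(1+2/s)(1+2/p)+1/b<2$ |
| three bounded derivatives, tail index $p$ | $10/p+3/b<1$ |
| Student, $\nu$ degrees of freedom | $2/\nu+1/b<1$ |
| finite Gaussian mixture | $b>1$ |

Under m-dependence or geometric mixing, AS.1 holds for every $b$, so the terms in $b$ may be omitted.

### *3.2 Example 2*

Densities in the BSY class are bounded and have a finite $p$-th moment. Moreover, there is a function $a(\tau)=\tau^{-o(1)}$, as $\tau\to0$, with the following property. Wherever $f(x)\ge\tau$, the derivatives of orders below $s$ and the order-$s$ Hölder quotient at $x$ are at most $a(\tau)f(x)$. The quotient is taken over distances up to $(8\sqrt d\,a(\tau))^{-1/(s\wedge1)}$.

Take $R$ as above, $\tau=\varepsilon R^{-d}$ and any $\delta>0$. Divide $[-R,R)^d$ into $[-1,1)^d$ and cubic shells of outer radius $2^k$. Piece $k\ge0$ has probability at most $C2^{-kp}$. Tile it by dyadic cubes of side $h_k\asymp\varepsilon^\delta(\varepsilon2^{kp})^{1/(2s)}$, so that $h_k\le C\varepsilon^\delta$.

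Put $g=0$ outside $[-R,R)^d$ and on cubes where $f<\tau$ throughout. This costs $O(\varepsilon)$. On any other cube, use the Taylor polynomial at a point $x$ with $f(x)\ge\tau$. For small $\varepsilon$, both $f$ and $g$ lie in $[f(x)/2,2f(x)]$ there, and

$$(\sqrt f-\sqrt g)^2\le Ca(\tau)^2h_k^{2s}f.$$

The total error is $O(\varepsilon)$, and the number of cubes is at most $C\sum_k(2^k/h_k)^d$. Hence AS.2 holds for every $\kappa>\max\{d/(2s),d/p\}$, and $\hat H$ is asymptotically normal when

$$\max\{d/(2s),\,d/p\}+1/b<1.$$

In particular, the conditions $s>d/2$ and $p>d$, which BSY use for independent data, remain sufficient under geometric strong mixing.

## 4. Conclusion

Over Hölder classes, root-$T$ inference on $r_{ij}$ is possible when $(1+2/s)(1+2/p)+1/b<2$ and impossible when this quantity exceeds 2. One estimator covers the whole first region.

Some limitations remain. The case of equality and the exact logarithmic factors are not determined, and adaptation is proved only for $b>1$. Corollary 1 does not give a test of independence between locations, because $\zeta_{ij,t}=0$ in that case. The estimator is designed for theory, and its finite-sample performance has not been studied.

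## Supplementary Materials

We use the following Hilbert space covariance inequality (compare Dehling & Philipp, 1982). If $U,V$ take values in a real separable Hilbert space, with $\|U\|\le u$ and $\|V\|\le v$, then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8uv\,\alpha(\sigma(U),\sigma(V)).\tag{S-1}$$

For real variables this is classical, with constant 4. Grothendieck's inequality, whose real constant is below 2, extends it to simple Hilbert-valued variables. Approximation gives the general case.

**Proof of Lemma 1**

(a) Since $g=0$ outside $[-\varepsilon^{-L},\varepsilon^{-L}]^d$, we have $P(|X_0|_\infty>\varepsilon^{-L})\le\varepsilon$. Where $f>4\varepsilon^{-L}$ we have $(\sqrt f-\sqrt g)^2\ge f/4$, so this set has probability at most $4\varepsilon$. Finally,

$$P(f(X_0)<1/x)\le(2y)^d/x+P(|X_0|_\infty>y),$$

and we take $y=x^{1/(2d)}$.

(b) We record a splitting rule. Suppose that $N$ dyadic cubes lie within disjoint dyadic roots, at most $k$ generations below them. Repeatedly split any cube that strictly contains one of the $N$ cubes. After at most $Nk$ splits, each given cube is a union of pieces.

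Apply this rule to the projections of the squares in AS.2, with the maximal projections as roots. The marginal of $g$ is then polynomial on at most $CN\log(e/\varepsilon)$ dyadic intervals of length at least $\varepsilon^L$, and is zero elsewhere. It is bounded by $2\varepsilon^{-2L}$. Taking marginals does not increase Hellinger distance. ∎

**Proof of Lemma 2**

Let $U$ be the sum of the first $m_1=\lfloor m/2\rfloor$ vectors and $V$ the sum of the other $m_2$. Let $V'$ be a copy of $V$ independent of $U$. For real numbers, $(x+y-a)_+=\int1\{x>z\}1\{y>a-z\}\,dz$. Therefore

$$EF_a(U+V)-EF_a(U+V')=\sum_l\int\mathrm{Cov}\big(1\{U_l>z\},1\{V_l>a_l-z\}\big)dz.$$

Subtract the constants $1\{0>z\}$ and $1\{0>a_l-z\}$ from the two indicators. As functions of $(l,z)$, the results have squared $L^2$ norms $\|U\|_1$ and $\|V\|_1$. By (S-1), the difference is at most $8\alpha A\sqrt{m_1m_2}\le4\alpha Am$ in absolute value.

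The halves are now independent. Conditioning on one of them only changes $a$, so we can treat each in turn. Thus the worst error $e(m)$, over all $a$ and all admissible sequences, satisfies $e(1)=0$ and

$$e(m)\le4\alpha Am+e(m_1)+e(m_2).$$

Induction finishes the proof. ∎

**Proof of Lemma 3**

Put $\lambda=2\log M$ and $K=32(\lambda+2)D^4$.

*The family.* Fix a cell $Q$ and a radius $\rho=2^kT^{-2}\le2M|\Omega|$, with $k\ge0$. Let $\Delta_Q$ be the integral defining $\Delta$, restricted to $Q$. Consider the functions $e=v-\bar f$ on $Q$, where $v$ is a polynomial of degree at most $J$ with $1/M\le v\le M$ on $Q$ and $\Delta_Q(v)\le\rho$. They form a compact set whose span has dimension at most $D$. Discard $(Q,\rho)$ if this set is empty.

As in Auerbach's lemma, choose from this set a basis $(e_i)$ of its span with maximal absolute determinant. By Cramer's rule, every member is $e=\sum a_ie_i$ with $|a_i|\le1$. Thus $|e|\le W:=\sum|e_i|$, and

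$$\int_Q\frac{W^2}{\bar f+W}\le D\sum_i\int_Q\frac{e_i^2}{\bar f+|e_i|}\le D^2\rho.\tag{S-2}$$

Put $\omega=W/\bar f$, $A=\{x\in Q:\omega\le K\}$ and $B=Q\setminus A$. By (S-2),

$$\int_BW\le2D^2\rho,\qquad\int_B\bar f\le\frac{2D^2\rho}K,\qquad\int_A\bar f\omega^2\le(1+K)D^2\rho.\tag{S-3}$$

Attach to $(Q,\rho)$ the functions

$$1_A\frac{e_i}{\bar f},\qquad1_A\frac{e_ie_j}{\bar f(\bar f+W)},\qquad1_B.$$

Those of the first two kinds are bounded in absolute value by $\omega1_A$. So each satisfies $|\psi|\le K$ and $\int\bar f\psi^2\le\Lambda\rho$.

Let $\Psi$ be the indexed family of all these functions. There are $e^{O(J)}$ cells and $O(J)$ radii, and a point lies in at most $2J+1$ cells. This gives the two bounds on $\Psi$.

*One cell.* Given $v$, take the smallest radius $\rho\ge\Delta_Q(v)$. Put $z=e/\bar f$, so that $|z|\le\omega$ and $|\log(1+z)|\le\lambda$. Then

$$\frac{z^2}{2(1+\omega)}\le z-\log(1+z)\le4\lambda z^2.$$

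For the left inequality, write the middle term as $\int_0^zy(1+y)^{-1}dy$. For the right one, bound it by $z^2$ when $z\ge-1/2$ and by $\lambda$ otherwise. Hence $1_Q\log(v/\bar f)$ lies between

$$\phi_Q^-=1_A\Big(z-\frac{4\lambda(1+K)z^2}{1+\omega}\Big)-\lambda1_B\quad\text{and}\quad\phi_Q^+=1_A\Big(z-\frac{z^2}{2(1+\omega)}\Big)+\lambda1_B.$$

Both are combinations of the functions attached to $(Q,\rho)$. The coefficients are bounded by $\Lambda$ and measurable in $v$. By (S-2) and (S-3), $\int_Q(\bar f\phi_Q^--e)\ge-\Lambda\rho$.

For the upper function put $\Gamma=\int_Qe^2/(\bar f+W)$. Since $e\ge-\bar f$,

$$-e\le2\bar f-|e|\le2\bar f-\frac{e^2}{\bar f+W}.$$

Using this on $B$, and then (S-3), gives

$$\int_Q(\bar f\phi_Q^+-e)=-\frac12\int_A\frac{e^2}{\bar f+W}+\int_B(\lambda\bar f-e)\le-\frac\Gamma2+c_T\rho.\tag{S-4}$$

Since $|e|/(\bar f+|e|)\le W/(\bar f+W)$, Cauchy–Schwarz and (S-2) give $\Delta_Q(v)^2\le\Gamma D^2\rho$. If $\rho>T^{-2}$, then $\Delta_Q(v)>\rho/2$, so $\Gamma\ge4c_T\rho$ and (S-4) is at most $-c_T\rho$. Thus in all cases (S-4) is at most $-c_T\Delta_Q(v)+T^{-2}$.

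*Summation.* Add these functions over the at most $T$ cells of $g$, and let $S$ consist of the members of $\Psi$ used. The radii sum to at most $2\Delta(g)+1/T$. At most $D^2+D+1$ members of $S$ are nonzero at any point. This proves (2-3)–(2-5) with $\bar f(x)dx$ in place of $P$.

By lemma 1(a),

$$\|f-\bar f\|_1\le P(X_0\notin\Omega)+P(f(X_0)>M)+|\Omega|/M\le T^{-2}.\tag{S-5}$$

All functions integrated against $P$ in (2-3)–(2-5), including $\sum_S\psi^2$, are bounded by $\Lambda$. So returning to $P$ costs at most $\Lambda/T$. ∎

**Proof of Lemma 4**

Let $A=\sup_y\sum_\psi|\psi(y)|$ and $x=\log(2T|\Psi|)$. Both are at most $\Lambda$. Put

$$U_\psi=(P_I-P)\psi,\qquad\tau_\psi=\sqrt{\frac{20xqP\psi^2}T}+\frac{20Axq}T,\qquad Z_I=\sum_\psi(|U_\psi|-\tau_\psi)_+.$$

Split $I$ into residue classes modulo $q$. Each has size $m\ge T/(10q)$. The vector $U$ is a convex combination of the corresponding vectors for these classes. By convexity, it suffices to bound the expectation of the same sum for one class.

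Suppose first that the observations in the class are independent. Bernstein's inequality bounds the probability that a given summand is nonzero by $2e^{-x}$. The sum is at most $2A$, so its expectation is at most $2A/T$.

For the actual observations, use $(|u|-\tau)_+=(u-\tau)_++(-u-\tau)_+$. Apply lemma 2 to $Y_t=\pm m^{-1}(\psi(X_t)-P\psi)_{\psi\in\Psi}$, for which $\|Y_t\|_1\le2A/m$. We obtain

$$EZ_I\le2A/T+16A\lceil\log_2T\rceil\alpha(q).$$

By (2-3), Cauchy–Schwarz and $1/c_T\le\Lambda$,

$$|(P_I-P)\phi^\pm|\le\Lambda\Big(Z_I+\sum_{\psi\in S}\tau_\psi\Big)\le\Lambda\Big(Z_I+\sqrt{\frac{Nq}T\Delta(g)}+\frac{Nq}T\Big)\le\frac{c_T}2\Delta(g)+\Lambda\Big(Z_I+\frac{Nq}T\Big).$$

Finally, $\ell_I(g)-\ell_I(\bar f)$ lies between the two numbers $P_I\phi^\pm-\int_\Omega(g-\bar f)$. Apply (2-4) and (2-5). ∎

**Proof of Theorem 1**

Put $\varepsilon=T^{-1/\gamma}$ and $q=\lceil\varepsilon^{-1/b}\rceil$. Then $q\le T/5$, $\alpha(q)\le L\varepsilon$ and $\varepsilon^{-\kappa}q/T\le2\varepsilon$. In particular, $EZ_I\le\Lambda\varepsilon$.

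*Approximation.* Take $g$ from AS.2 and put $g_*=g+1/M$ on $\Omega$. By the splitting rule, $g_*\in\mathcal G_{N_*}$ for some $N_*\in\mathcal N$ with $N_*\le C\varepsilon^{-\kappa}(\log T)^{L+2}$. Using (S-5),

$$\Delta(g_*)\le4\int_\Omega\big(\sqrt{g_*}-\sqrt{\bar f}\big)^2\le C\varepsilon,\qquad N_*q/T\le\Lambda\varepsilon.\tag{S-6}$$

Also $|\log f-1_\Omega\log\bar f|\le|\log f|$, and by lemma 1(a) the left side vanishes outside a set of probability $T^{-2}$. Hence

$$E\big|\ell_{\{1,\dots,T\}}(\bar f)-P_{\{1,\dots,T\}}\log f\big|\le C/T.\tag{S-7}$$

*(a)* Fix $k$, and write $I=I_k$, $I'=I_{k'}$ and $\hat g_N=\hat g_{k',N}$. By (S-7), it suffices to control

$$\Xi=\max_{N\in\mathcal N}\{\ell_I(\hat g_N)-\ell_I(\bar f)-N/T\}.$$

We have $\ell_{I'}(\hat g_{N_*})\ge\ell_{I'}(g_*)$. Lemma 4 on $I'$ and (S-6) give $\Delta(\hat g_{N_*})\le\Lambda(\varepsilon+Z_{I'})$. Lemma 4 on $I$ then gives

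$$\Xi\ge-\Lambda(\varepsilon+Z_I+Z_{I'}).\tag{S-8}$$

For the upper bound, fix $N\in\mathcal N$ and let $U=((P_I-P)\psi)_{\psi\in\Psi}$. For $g\in\mathcal G_N$, extend $\theta^+(g)$ by zero to $\Psi$, and put

$$w(g)=c_T\Delta(g)+N/T+\varepsilon,\qquad\xi(g)=\theta^+(g)/\sqrt{w(g)}.$$

The term $N/T$ ensures that $\|\xi(g)\|_2^2\le\Lambda T$. By (2-4) and the inequality $y\sqrt w-w\le y^2$,

$$\ell_I(g)-\ell_I(\bar f)-N/T\le\Lambda\varepsilon+\langle\xi(g),U\rangle^2.\tag{S-9}$$

For non-random $g$, bound the covariances of $\phi^+(X_t)$ by (2-3) at lags $l<q$, and by $\Lambda\alpha(l)$ at lags $l\ge q$. Since $b>1$, $\sum_{l\ge q}\alpha(l)\le Cq\varepsilon$. Therefore

$$E\langle\xi(g),U\rangle^2=\frac{\mathrm{Var}(P_I\phi^+)}{w(g)}\le\frac{\Lambda q}T\cdot\frac{\Delta(g)+\varepsilon}{w(g)}\le\Lambda\varepsilon.\tag{S-10}$$

To pass to the random $\hat g_N$, let $V=U1\{\|U\|_2^2\le\varepsilon\}$. By (S-1) and the summability of $\alpha$, $E\|U\|_2^2\le\Lambda/T$. So $P(V\ne U)\le\Lambda/(T\varepsilon)$.

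Write $\xi=\xi(\hat g_N)$. The matrices $\xi\xi^{\mathrm T}$ and $VV^{\mathrm T}$ have Hilbert–Schmidt norms at most $\Lambda T$ and $\varepsilon$. They depend on time intervals at least $T/5$ apart. By (S-10), the inner product of their means is at most $\Lambda\varepsilon$. Thus (S-1) gives

$$E\langle\xi,V\rangle^2\le\Lambda\varepsilon+\Lambda T\varepsilon\,T^{-b}\le\Lambda\varepsilon.$$

Sum this bound over the $O(\log T)$ values of $N$, and use (S-8) and (S-9). This gives $E[|\Xi|1\{V=U\}]\le\Lambda\varepsilon$. Combining the four intervals with (S-7) and applying Markov's inequality proves (2-6).

*(b)* Take $I=\{1,\dots,T\}$. The chosen $N$ satisfies $N_*\le N\le T$ and $Nq/T\le\Lambda\varepsilon$. Lemma 4 and (S-6) give $E|\tilde H+\ell_I(\bar f)|\le\Lambda\varepsilon$. By (S-7), it remains to bound $E|(P_I-P)\phi|$ for $\phi=1_\Omega\log\bar f$, where $|\phi|\le\Lambda$.

Cut $I$ into blocks of length $q$. An incomplete block contributes at most $\Lambda q/T$. Each centred block sum is bounded by $\Lambda q$, and has variance at most $\Lambda q^{2-b}\le\Lambda q^2\varepsilon$. Apply lemma 2, with $n=1$, $a=0$ and both signs, to the odd blocks and to the even blocks. We obtain

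$$E|(P_I-P)\phi|\le\Lambda\big(q/T+\alpha(q)+\sqrt{q\varepsilon/T}\big)\le\Lambda\varepsilon.\qquad∎$$

**Proof of Theorems 2 and 3**

We use two classical facts about a centred stationary sequence $Y_t$ with $E|Y_0|^{2+\delta}<\infty$.

- Davydov (1968): $|EY_0Y_k|\le C\alpha(k)^{\delta/(2+\delta)}\|Y_0\|_{2+\delta}^2$.
- Ibragimov (1962): if $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$, then $T^{-1/2}\sum_{t\le T}Y_t$ converges in law to $N(0,\sum_{k\in\mathbf Z}EY_0Y_k)$.

When $b>1$, lemma 1 allows $\delta$ so large that both facts apply to every linear combination of the $\eta$'s. In particular, the sample mean of each $\eta$ has variance at most $C/T$.

By lemma 1(b), theorem 1 applies to all three entropies in (1-1). By lemma 1(a) and AS.3, the map (1-1) has bounded first and second derivatives on a neighbourhood of fixed radius around the true entropies. Its gradient is $(1-r_{ij},1,-1)/H_i$. Taylor's formula gives theorem 2 in both ranges of $b$.

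Condition (2-8) implies $b>1$ and $\gamma<2$, so $R_T=o_p(T^{-1/2})$. Taylor's formula and the Cramér–Wold device give theorem 3. ∎

**Proof of Corollary 1**

Let $S_k=m^{-1/2}\sum w^{\mathrm T}\boldsymbol\zeta_t$, the sum being over batch $k$. Apply (2-6) with $x=\log^2T$, and Chebyshev's inequality, to each batch. With probability tending to one, in all batches the entropy remainders are at most $\Lambda m^{-1/\gamma}$ and the means of the $\eta$'s are at most $m^{-1/3}$ in absolute value. Since $\sqrt m(\hat\vartheta-\vartheta)=o_p(1)$, Taylor's formula gives

$$\max_k|\sqrt m(\hat\vartheta_k-\hat\vartheta)-S_k|=o_p(1).$$

The $S_k$ are identically distributed, $S_1\xrightarrow{d}N(0,\sigma^2)$ and $ES_1^2\to\sigma^2$. Hence their squares are uniformly integrable. For fixed $y$, the variance of $G^{-1}\sum_k\min(S_k^2,y)$ is at most $y^2(3/G+4\alpha(m))$, which tends to zero. Thus $G^{-1}\sum_kS_k^2\xrightarrow{p}\sigma^2$, and both claims follow. ∎

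**Proof of Theorem 4**

*Scales.* Choose $T_1<T_2<\cdots$ in $\mathcal T$, and put

$$\varepsilon_k=T_k^{-1/\gamma},\qquad R_k=\varepsilon_k^{-1/p},\qquad q_k=\varepsilon_k^{-1/b}.$$

Take $T_1$ large, and the sequence so sparse that $\varepsilon_{k+1}\le\varepsilon_k/2$ and $R_{k+1}>2R_k$. Divide the box $[R_k,2R_k]^d$ into

$$N_k=\lfloor R_k\varepsilon_k^{-(1+d/p)/s}\rfloor^d\asymp\varepsilon_k^{-\kappa}$$

equal cubes. Their side $h_k\le1$ satisfies $h_k^s\asymp\varepsilon_kR_k^{-d}$.

Fix smooth densities $a^+,a^-$ with equal entropies and disjoint compact supports in $(0,1)^d$. For $d=2$ we give them equal marginals by taking

$$a^+=\tfrac12(\varphi_0\otimes\varphi_0+\varphi_1\otimes\varphi_1),\qquad a^-=\tfrac12(\varphi_0\otimes\varphi_1+\varphi_1\otimes\varphi_0).$$

Here $\varphi_0$ is a smooth density compactly supported in $(0,1/2)$, and $\varphi_1$ is its shift by $1/2$. Let $a_{kl}^\pm$ be the densities $a^\pm$ rescaled to cube $l$ of box $k$.

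*The process.* The parameter is an array $u=(u_{kl})$ with entries in $[0,1]$. Let $\pi_k$ give mass $1-\varepsilon_k$ to an idle state, mass $\varepsilon_ku_{kl}/N_k$ to $(l,+)$, and mass $\varepsilon_k(1-u_{kl})/N_k$ to $(l,-)$.

Take independent stationary chains, one for each $k$. At each step, chain $k$ is redrawn from $\pi_k$ with probability $1/q_k$, and otherwise stays put. Almost surely, only finitely many chains are active at a given time.

If no chain is active at time $t$, draw $X_t$ from the standard normal density $f_0$. Otherwise draw it from $a_{kl}^\pm$, where $k$ is the largest active index and $(l,\pm)$ is its state. These draws are conditionally independent. The marginal density is

$$f_u=w_0f_0+\sum_k\frac{w_k}{N_k}\sum_l\big(u_{kl}a_{kl}^++(1-u_{kl})a_{kl}^-\big),$$

where $w_0=\prod_k(1-\varepsilon_k)>0$ and $w_k=\varepsilon_k\prod_{j>k}(1-\varepsilon_j)\in[\varepsilon_k/2,\varepsilon_k]$.

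The bumps have disjoint supports, widths of order $h_k$ and heights $O(h_k^s)$. Their mass beyond radius $R$ is at most $\sum_{2R_k>R}R_k^{-p}\le CR^{-p}$. So $f_u\in\mathcal H(s,p,L)$ for a suitable $L$.

If $b=\infty$, then $q_k=1$ and the observations are independent. Otherwise, the $n$-step law of chain $k$ from state $y$ is at total variation distance $(1-1/q_k)^n(1-\pi_k(y))$ from $\pi_k$. Averaging over $y$ bounds its mixing coefficient by $2\varepsilon_ke^{-n/q_k}$. Strong mixing coefficients are subadditive over independent sequences (Bradley, 2005, section 5). Hence

$$\alpha(n)\le2\sum_k\varepsilon_ke^{-n/q_k}\le2\sum_{\varepsilon_k\le n^{-b}}\varepsilon_k+Cn^{-2b}\sum_{\varepsilon_k>n^{-b}}\varepsilon_k^{-1}\le Cn^{-b}.$$

*Priors.* Let $\chi(x)=-x\log x-(1-x)\log(1-x)$. Let $E_K$ be its best uniform approximation error on $[0,1]$ by polynomials of degree $K$. A best polynomial is bounded by 2, so Markov's polynomial inequality bounds its second derivative by $8K^4$. On the other hand, $2\chi(x)-\chi(0)-\chi(2x)\ge2x\log2\ge x$ for $x\le1/2$. Thus $4E_K\ge x-8K^4x^2$, and $x=1/(16K^4)$ gives $E_K\ge cK^{-4}$.

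By Hahn–Banach and Riesz duality, there are two probability measures on $[0,1]$ with the same first $K$ moments whose integrals of $\chi$ differ by $2E_K$. Take such a pair $\nu_{k,0},\nu_{k,1}$ for $K_k=\lceil\log T_k\rceil$. Draw independent fair bits $\iota_k$. Given these, draw the $u_{kl}$ independently from $\nu_{k,\iota_k}$.

*The bit $\iota_k$ cannot be recovered.* Condition on the parameters at all other scales. Reveal all other chains. Reveal also the times up to $T_k$ at which chain $k$ is drawn, counting time 1, and the cube or idle state selected at each draw. The law of this information does not depend on $(u_{kl})_l$.

The remaining information lies in the signs. If cube $l$ is selected $n_l$ times, the probability of any sequence of its signs is a polynomial of degree $n_l$ in $u_{kl}$. So the conditional laws under $\iota_k=0$ and $\iota_k=1$ coincide when every $n_l\le K_k$.

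Each $n_l$ is a sum of independent indicators, with mean at most $\varepsilon_k(1+T_k/q_k)/N_k\le C$ by the definition of $\gamma$. The total variation distance between the two laws of $(X_1,\dots,X_{T_k})$ is therefore at most

$$N_k\frac{C^{K_k+1}}{(K_k+1)!}\to0.\tag{S-11}$$

*The bit $\iota_k$ changes the entropy.* The function $x\log x$ is $\frac12$-Hölder on bounded intervals. So ignoring $w_0f_0$ on box $k$ changes the entropy integral by $O(R_k^de^{-R_k^2/4})$. As the bumps have disjoint supports,

$$H(f_u)=A_k+\frac{w_k}{N_k}\sum_l\chi(u_{kl})+o(\varepsilon_kK_k^{-4})$$

uniformly in $u$, where $A_k$ depends only on the other scales. Given $\iota_k$, the average of the $\chi(u_{kl})$ has standard deviation at most $N_k^{-1/2}=o(K_k^{-4})$.

Thus, with probability tending to one, $H(f_u)$ is within $o(\varepsilon_kK_k^{-4})$ of one of two values, according to $\iota_k$. These values are at least $c_1\varepsilon_kK_k^{-4}$ apart, for a constant $c_1>0$.

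Choosing the value nearer to $\check H_{T_k}$ is a test for $\iota_k$. By (S-11), it errs with probability at least $1/2-o(1)$, uniformly in the other scales. Hence the prior mean of

$$p_k(u)=P_u\big(|\check H_{T_k}-H(f_u)|\ge c_1\varepsilon_kK_k^{-4}/4\big)$$

is at least $1/2-o(1)$. The reverse Fatou lemma gives a fixed $u$ with $\limsup_kp_k(u)\ge1/3$. This proves (2-10).

Finally, let $d=2$. The marginals of $f_u$ do not depend on $u$. Their bumps have heights $O(\varepsilon_k/R_k)$, so the marginals are bounded by $1/2$ when $T_1$ is large. With lemma 1, this gives $\log2\le H_1\le C$. Thus AS.3 holds, and $r_{12}$ is a fixed affine function of $H(f_u)$ with slope $-1/H_1$. The lower bound transfers to $r_{12}$. ∎
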